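# The Price of Aggregate Metering in Online Residential Demand Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Nie and Li bound the Bayesian regret of exact Thompson sampling for customer selection in demand response by $O(\bar D\hat mN^{3/2}e^{\hat mL}\kappa\sqrt T\log T)$. Here $N$ customers each have $\hat m$ logistic coefficients bounded by $L$, the total load is $\bar D$, and $\kappa$ bounds the ratio between loads. Their proof uses only the total load reduction of each event. We determine how far a bound based on this observation can be improved. For $N\ge100$, $\hat m\ge3$, $L\ge1$ and sufficiently long horizons, the optimal worst-case Bayesian regret when only the total is metered is
$$\Theta\Big(\bar D\sqrt{\hat mN\min\{N,\kappa\}\,T\log T}\Big),$$
and exact Thompson sampling attains it. The lower bound holds for every policy, with independent responses, fixed loads and an error-free meter. Only its factor $\sqrt{\log T}$ uses contexts correlated with the parameters. In particular, $O(\log N)$ large customers can make aggregate metering worse than individual metering by a factor of order $N$. For uniformly random $B$-bit loads and fixed $\hat m$ and $L$, we prove a sharp threshold at one bit per customer. With high probability as $N\to\infty$, the long-horizon regret scales as $N^{3/2}$ if $B\le(1-\epsilon)N$ and as $N$ if $B\ge(1+\epsilon)N$.

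## I. Introduction

Incentive-based demand response (DR) programs pay households to shed load when supply is scarce. The aggregator has a limited budget and a recruited household may opt out, so the aggregator must learn whom to recruit. This task has been modelled as a multi-armed bandit in [1], [2]. Chen, Nie and Li [1] give each customer a logistic response model that depends on environmental features. For Thompson sampling (TS) with exact inference, they obtain
$$\mathrm{BayRegret}(T)=O\big(\bar D\,\hat m\,N^{3/2}e^{\hat mL}\,(\bar d/\underline d)\,\sqrt T\log T\big),\tag{1}$$
where $\bar d$ and $\underline d$ are the largest and smallest loads.

The algorithm of [1] observes every recruited customer, but the proof of (1) does not use these observations. It applies a theorem of Russo and Van Roy [3] to one number per event, the total load reduction. Any bound derived in this way must also hold for an aggregator that meters only the total. That setting is of practical interest, because it requires no household measurements. Aggregate observations have been studied for other DR problems in [4], [5].

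How much the total reveals depends on the arithmetic of the loads. If their subset sums are distinct, the total reveals every response. A customer who is larger than all the others combined adds much variance but hides nothing, since that customer's response can be read off and subtracted. Hence the usual Gaussian-noise lower bounds do not apply, and it is not clear that the load ratio in (1) should matter.

The closest earlier results concern combinatorial bandits in which only the sum of $k$ out of $N$ bounded rewards is observed. Cohen, Hazan and Koren [6] and Ito et al. [7] establish the rate $k^{3/2}\sqrt{NT}$, up to logarithms, using strongly correlated rewards. See [8] for recent work on the adversarial problem. For independent rewards of equal range, the rate $\tilde O(k\sqrt{NT})$ is achievable [7], [9]. When $k$ is of order $N$, these two rates are $\bar DN\sqrt T$ and $\bar D\sqrt{NT}$. For contextual problems with individual observations and general function classes, minimax rates up to logarithms are given in [10]. These results do not determine the rate for an exactly measured, weighted sum of independent binary responses.

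This paper determines that rate in the model of [1], for at least two features and long horizons. The contributions are as follows.

1. We construct fixed loads on which every policy with aggregate feedback has regret at least of order $\bar D\sqrt{\hat mN\min\{N,\kappa\}T}$, where $\bar d/\underline d\le\kappa$. So independent responses can be as hard as correlated ones. A further factor $\sqrt{\log T}$ appears when contexts may be correlated with the parameters.
2. We prove that exact TS matches the latter bound up to a constant factor and a lower-order term. Thus the exponential factor in (1) can be removed, whereas under aggregate feedback the load ratio cannot. Its correct exponent is $1/2$ until it reaches $N$.
3. For uniformly random loads with $B$ binary digits, we show that the order of the regret changes at $B=N$. Below this threshold the additional digits do not improve the order.

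Several ideas are borrowed. The digit-by-digit construction that gives $\sqrt{\log T}$ follows Li, Wang and Zhou [11]. The upper bounds use the decoupling step of the information-ratio method [12], [13]. Our separate treatment of poorly estimated actions is similar to the variance-dependent analysis in [14]. Impagliazzo and Naor [15] showed that a random modular subset sum of fair bits changes from nearly uniform to nearly injective at one bit per summand. Our third result needs two different statements: smoothness of the integer sum, and decodability simultaneously for all admissible response probabilities.

Section II formulates the problem. Section III describes the algorithm and the hard instances, and Section IV proves the matching bounds. Section V treats random loads, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Problem Formulation

### A. Residential DR Model

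We use the budgeted model of [1, Example 1]. At the start of event $t\in[T]$, the aggregator receives the *inputs*. These are a budget $b_t\ge0$ and, for each customer $i\in[N]$, a load $d_{i,t}>0$, a credit $r_{i,t}\ge0$ and a context $x_{i,t}\in[-1,1]^m$. It then selects a set $S_t$ with $\sum_{i\in S_t}r_{i,t}\le b_t$.

A selected customer responds with $z_{i,t}\sim\mathrm{Bern}(p_{i,t})$, where
$$p_{i,t}=\phi(\alpha_i+x_{i,t}^\top\beta_i),\qquad\phi(u)=1/(1+e^{-u}).$$
Write $\theta_i=(\alpha_i,\beta_i)$, $\hat m=m+1$ and $\Theta=(\theta_i)_{i\in[N]}$, and assume $\|\Theta\|_\infty\le L$. The total reduction and the reward function are
$$R_t=\sum_{i\in S_t}d_{i,t}z_{i,t},\qquad f_t(S)=\sum_{i\in S}d_{i,t}p_{i,t}.$$

An *environment* is a joint law of $\Theta$ and the inputs of all $T$ events. Given $\Theta$ and the inputs, the responses are independent. A policy knows the environment and sees the inputs as they arrive. The setting of [1] corresponds to deterministic inputs.

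Let $0<\underline d\le\bar d<\infty$ be the infimum and supremum of the possible loads. Let $\bar D$ and $\sigma$ be the suprema of $\sum_id_{i,t}$ and $(\sum_id_{i,t}^2)^{1/2}$. If $\bar d/\underline d\le\kappa$, then $\sigma^2\le\bar d\bar D$ and $N\underline d\le\bar D$ give
$$\bar D/\sqrt N\le\sigma\le\bar D\sqrt{\min\{N,\kappa\}/N}.\tag{2}$$
The loads are *fixed* if $d_{i,t}=d_i$ for a deterministic vector $\mathbf d$.

Throughout, $m\ge2$ and $L\ge1$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

### B. Feedback and Regret

Under *individual feedback* the aggregator observes $(z_{i,t})_{i\in S_t}$. Under *aggregate feedback* it observes only $R_t$, without error.

Let $S_t^*$ maximize $f_t$ over the feasible sets, with a fixed rule for ties. The Bayesian regret is
$$\mathrm{BayRegret}(T)=\mathbb E\sum_{t=1}^T\big[f_t(S_t^*)-f_t(S_t)\big].$$
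For fixed loads $\mathbf d$, let $\mathrm{Opt}_{\rm agg}(\mathbf d,T)$ be the supremum, over environments with these loads, of the least Bayesian regret under aggregate feedback. Define $\mathrm{Opt}_{\rm ind}(\mathbf d,T)$ in the same way for individual feedback.

## III. Algorithm and Instance Design

### A. Thompson Sampling

Let $\mathcal F_t$ contain everything observed before the selection at event $t$, including the current inputs. Exact TS draws a parameter from the conditional law of $\Theta$ given $\mathcal F_t$ and selects the set that is optimal for this draw. Consequently, given $\mathcal F_t$, the set $S_t$ has the law of $S_t^*$ and is independent of $\Theta$.

As in the analysis of [1], inference is exact. We make no claim about its computational cost.

### B. A Masking Load Profile

For discrete random variables $X,Y$ with mass functions $\mu,\nu$, define the triangular discrimination
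$$J(X,Y)=\sum_y\frac{(\mu(y)-\nu(y))^2}{\mu(y)+\nu(y)}\in[0,2],$$
with $0/0=0$. This is an $f$-divergence, so it does not increase when the same independent noise is added to $X$ and $Y$.

For a set $\mathcal M$ of customers, let $W=\sum_{i\in\mathcal M}d_i\xi_i$, where the $\xi_i$ are independent fair bits. The following condition says that $W$ hides the response of any one customer in another set $\mathcal C$.

**Assumption 1.** The loads are fixed. There are disjoint sets $\mathcal M,\mathcal C\subseteq[N]$ and a number $s\in[1/2,N]$ such that:

1. $|\mathcal C|=2n\ge2$, and $d_i\in[3/4,1]$ for $i\in\mathcal C$;
2. $d_i\ge N^{-2}$ for $i\in\mathcal M$;
3. $J(W,W+d_i)\le s^{-2}$ for $i\in\mathcal C$.

Items 2 and 3 are automatic when $\mathcal M=\emptyset$ and $s=1/2$.

**Example 1.** Let $N\ge100$ and $\kappa\ge1$. Let $G$ be the largest power of two that is at most $\min\{N,\kappa\}$. The set $\mathcal M$ consists of three customers of each load $1,2,4,\dots,G/2$ (none if $G=1$), together with $g=\lceil N/(4G)\rceil$ customers of load $G$. All other customers have load 1.

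We have $|\mathcal M|\le3\log_2N+N/4+1\le N/2$, so we can choose $\mathcal C$ among the other customers with $n=\lfloor N/4\rfloor$. Moreover $\bar d/\underline d\le\kappa$ and $N\le\bar D\le6N$. When $\kappa\ge N$, only $O(\log N)$ customers have a load above 1. ∎

### C. The Hard Environment

Suppose that Assumption 1 holds and $T\ge(Nm)^{16}$. Fix an integer $K$ with $1\le K\le\frac14\log_4T$, and put
$$\tau=\Big\lfloor\frac{T}{(m-1)K}\Big\rfloor,\qquad\Delta=\frac{s}{4\sqrt\tau}.$$
Since $K\le4^K\le T^{1/4}$, we have $4^K\Delta\le N\sqrt m\,T^{-1/8}\le1$.

*Credits.* The credit is $1/N$ on $\mathcal M$, $1$ on $\mathcal C$, and $N$ elsewhere. The budget is $n+|\mathcal M|/N$. A set is therefore feasible exactly when it lies in $\mathcal M\cup\mathcal C$ and contains at most $n$ members of $\mathcal C$.

*Parameters.* Outside $\mathcal C$ set $\theta_i=0$. On $\mathcal C$ set $\alpha_i=\phi^{-1}(2/(5d_i))$. Call $n$ members of $\mathcal C$ *neutral* and give them $\beta_i=0$. The other $n$ members are *uncertain*. For them, draw independent uniform signs $\omega_{ijk}$ and set
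$$\beta_{im}=1,\qquad\beta_{ij}=\sum_{k=1}^K4^{-k}\omega_{ijk}\quad(j<m).$$

*Contexts.* Divide time into blocks $(j,k)\in[m-1]\times[K]$ of length $\tau$, in lexicographic order. In block $(j,k)$, coordinate $j$ of every customer's context is $4^k\Delta$. Coordinate $m$ of an uncertain customer's context is $-4^k\Delta\sum_{l<k}4^{-l}\omega_{ijl}$. All other coordinates, and all contexts in leftover events, are zero.

All parameters and contexts lie in $[-1,1]$. In block $(j,k)$, an uncertain customer has logit
$$\alpha_i+\Delta\sum_{l=k}^K4^{k-l}\omega_{ijl}.\tag{3}$$
For $K=1$ the inputs are deterministic and all customers share the same context.

## IV. Performance Analysis

### A. Main Results

**Theorem 1.** *Let $N\ge100$, $\kappa\ge1$ and $T\ge(Nm)^{16}$. There is an environment with the fixed loads of Example 1 in which every policy with aggregate feedback satisfies*
$$\mathrm{BayRegret}(T)\ge c\,\bar D\sqrt{\hat mN\min\{N,\kappa\}\,T\log T}.$$
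*Without the factor $\sqrt{\log T}$, the bound holds in an environment with deterministic inputs, a shared context and independent customer parameters.*

By averaging, every such policy also suffers this regret for some deterministic parameter and input sequence. Rounding the meter reading or adding independent noise cannot help, since a policy could do this itself.

**Theorem 2.** *Let $T\ge N\hat mL$. In every environment, under either feedback, exact TS satisfies*
$$\mathrm{BayRegret}(T)\le C\sigma N\sqrt{\hat mT\log T}+\bar DN^2(C\hat mL\log T)^{2\hat m},\tag{4}$$
$$\mathrm{BayRegret}(T)\le C\bar DN\sqrt{\hat mT\log T}.\tag{5}$$

By (2), $\sigma N\le\bar D\sqrt{N\min\{N,\kappa\}}$, so the leading term of (4) matches Theorem 1. For fixed $m$ and $L$, this term dominates once $T$ exceeds a polynomial in $N$. For $\kappa\ge N$, bound (5) matches with no additional term. If only deterministic inputs are allowed, a gap of $\sqrt{\log T}$ remains between the two theorems.

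### B. Proof of Theorem 1

The first lemma shows that the few coins of Example 1 hide a unit shift as well as Gaussian noise of comparable variance would.

**Lemma 1.** *In Example 1, $J(W,W+1)\le8/(G^2(g+1))$.*

A policy can remove this noise by leaving out members of $\mathcal M$. The second lemma accounts for that option.

**Lemma 2.** *In the environment of Section III-C, every policy with aggregate feedback satisfies*
$$\mathrm{BayRegret}(T)\ge c\,ns\sqrt{mKT}.$$
*If $\mathcal M=\emptyset$ and $s=1/2$, this also holds under individual feedback.*

By Lemma 1, Example 1 satisfies Assumption 1 with $s^2=GN/32$. It also has $G\ge\min\{N,\kappa\}/2$ and $n\ge c\bar D$. Applying Lemma 2 with $K=\lfloor\frac14\log_4T\rfloor$ and with $K=1$ gives the two claims. ∎

### C. Proof of Theorem 2

Rewards range over $[0,\bar D]$, while their noise has the smaller scale $\sigma$. We first locate the mean reward to within $\sigma$ on all but a few events, and then predict it accurately on those events. Both lemmas hold for any policy when $T\ge N\hat mL$.

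**Lemma 3.** *There are $\mathcal F_t$-measurable families of sets $\mathcal K_t$, and $(\mathcal F_t,S_t)$-measurable numbers $c_t\in[0,\bar D]$, such that:*

*(a) $S_t\notin\mathcal K_t$ for at most $N^2(C\hat mL\log T)^{2\hat m}$ events;*

*(b) with probability at least $1-T^{-2}$, $|c_t-f_t(S_t)|\le\sigma$ for all $t$ with $S_t\in\mathcal K_t$.*

**Lemma 4.** *If $\mathcal K_t$ and $c_t$ satisfy (b), there are $(\mathcal F_t,S_t)$-measurable predictions $\hat f_t$ with*
$$\mathbb E\sum_t\mathbb 1\{S_t\in\mathcal K_t\}\big(\hat f_t-f_t(S_t)\big)^2\le C\sigma^2N\hat m\log T.$$
*This remains true if $\sigma$ is replaced by $\bar D$ in both the hypothesis and the conclusion.*

Write $\mathbb E_t$ for expectation given $\mathcal F_t$, and let $v_i=d_{i,t}(p_{i,t}-\mathbb E_tp_{i,t})$. By the property of TS in Section III-A,
$$\mathbb E_t[f_t(S_t^*)-f_t(S_t)]=\mathbb E_t\langle v,\mathbf 1_{S_t^*}\rangle.\tag{6}$$
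The event $S_t^*\notin\mathcal K_t$ contributes at most $\bar D\,\mathbb P_t(S_t\notin\mathcal K_t)$ to the right side.

For the remainder, put $y=\mathbf 1_{S_t^*}\mathbb 1\{S_t^*\in\mathcal K_t\}$ and $A=\mathbb E_tyy^\top$. Since $y$ lies in the range of $A$ almost surely, the Cauchy–Schwarz inequality gives
$$\mathbb E_t\langle v,y\rangle\le\sqrt{\mathbb E_t[y^\top A^+y]\;\mathbb E_t[v^\top Av]}\le\sqrt{N\,\mathbb E_t\big[\mathbb 1\{S_t\in\mathcal K_t\}\langle v,\mathbf 1_{S_t}\rangle^2\big]}.$$
Here $\langle v,\mathbf 1_{S_t}\rangle$ is the error of the conditional mean of $f_t(S_t)$ given $(\mathcal F_t,S_t)$. Its conditional mean square is at most that of the error of $\hat f_t$. Summing over $t$ and using Cauchy–Schwarz with Lemmas 3 and 4 proves (4).

For (5), let $\mathcal K_t$ contain all sets, take $c_t=0$, and use the version of Lemma 4 with $\bar D$. ∎

### D. Comparison with Individual Feedback

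For fixed loads, call $z\in\{0,1\}^S$ *ambiguous* if another pattern on $S$ has the same total $\sum_{i\in S}d_iz_i$. Let $A_S$ be the set of ambiguous patterns. Let $\mathbb P_p$ be the product Bernoulli law with mean $p$. Put $\eta=\phi(-\hat mL)$, so that every $p_{i,t}$ lies in $[\eta,1-\eta]$.

**Lemma 5.** *Let the loads be fixed and $T\ge N\hat mL$. Suppose that feedback is individual, or that it is aggregate and*
$$\mathbb P_p(A_S)\le\frac{\eta\,\underline d}{2\bar D}\quad\text{for all }S\subseteq[N],\ p\in[\eta,1-\eta]^N.\tag{7}$$
*Then exact TS satisfies $\mathrm{BayRegret}(T)\le C\bar D\sqrt{\hat mT\log T}$.*

Lemmas 2 and 5 show that the loads of Example 1 have $\mathrm{Opt}_{\rm ind}=\Theta(\bar D\sqrt{\hat mT\log T})$ for large $T$. Combining this with Theorems 1 and 2 gives the price of aggregate metering.

**Corollary 1.** *For the loads of Example 1 and all $T\ge T_0(N,m,L)$,*
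$$\frac{\mathrm{Opt}_{\rm agg}(\mathbf d,T)}{\mathrm{Opt}_{\rm ind}(\mathbf d,T)}=\Theta\Big(\sqrt{N\min\{N,\kappa\}}\Big).$$

**Remark.** Theorem 1 is not a lower bound for the algorithm of [1], which sees individual responses. It limits every analysis that uses only $R_t$. It also depends on the exact loads. Vectors with distinct subset sums are dense and satisfy (7), so with an error-free meter an arbitrarily small change of the loads removes the whole factor in Corollary 1. The next section shows how much precision this takes for typical loads.

## V. Randomly Generated Loads

The simulations in [1] draw the loads once from the uniform distribution on $[0,1]$. We consider this model at finite precision. Let $B=B(N)\ge0$ be an integer, let $M=2^B$, and set $d_i=a_i/M$, where the $a_i$ are independent and uniform on $\{1,\dots,M\}$. The aggregator knows the loads.

**Theorem 3.** *Fix $m\ge2$, $L\ge1$ and $\epsilon\in(0,1)$. With probability tending to one as $N\to\infty$, the following holds for all $T\ge(Nm)^{16}$.*

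*(i) If $B\le(1-\epsilon)N$, then*
$$c\,\epsilon N^{3/2}\le\frac{\mathrm{Opt}_{\rm agg}(\mathbf d,T)}{\sqrt{\hat mT\log T}}\le CN^{3/2}.$$

*(ii) If $B\ge(1+\epsilon)N$, then*
$$cN\le\frac{\mathrm{Opt}_{\rm agg}(\mathbf d,T)}{\sqrt{\hat mT\log T}}\le CN.$$

*Exact TS attains both upper bounds.*

Thus loads with $0.99N$ random digits give the same order of regret as identical loads, which are the case $B=0$. The proof uses one lemma on each side of the threshold.

**Lemma 6.** *Let $B\le(1-\epsilon)N$, and let $\mathcal M$ consist of the first $n_0=\lfloor(1-\epsilon/2)N\rfloor$ customers. With probability tending to one, $J(W,W+a/M)\le C/N$ for every $a\in\{1,\dots,M\}$.*

**Lemma 7.** *Let $B\ge(1+\epsilon)N$. With probability tending to one, $\mathbb P_p(A_S)\le N^{-4}$ for all $S\subseteq[N]$ and all $p\in[\eta,1-\eta]^N$.*

*Proof of Theorem 3.* Each load exceeds $3/4$ with probability at least $1/4$. Also, $\underline d\ge N^{-2}$ with probability at least $1-1/N$.

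In case (i), with probability tending to one, at least $2\lfloor\epsilon N/20\rfloor$ customers outside $\mathcal M$ have loads above $3/4$. By Lemma 6, Assumption 1 then holds with $n=\lfloor\epsilon N/20\rfloor$ and $s=c\sqrt N$. Lemma 2 with the largest $K$ gives the lower bound. The upper bound is (4), because $\sigma\le\sqrt N$ and the second term is at most $\sqrt T$ for large $N$.

In case (ii), the lower bound is Lemma 2 with $\mathcal M=\emptyset$, $s=1/2$ and $n=\lfloor N/10\rfloor$. Since $\underline d/\bar D\ge N^{-3}$, Lemma 7 implies (7) for large $N$. Lemma 5 gives the upper bound. ∎

## VI. Conclusion

For long horizons, we have determined the worst-case Bayesian regret of contextual customer selection when only the total reduction is metered. Exact TS attains this rate, and the rate is the limit for any analysis based on the total reduction alone. The cost of aggregation depends on the arithmetic of the loads. It reaches order $N$ with a few large customers, and for random loads its order changes at one bit per customer.

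Two questions remain open. One is the rate at short horizons, where it may pay to leave out the large customers in order to observe the small ones. The other is whether the factor $\sqrt{\log T}$ is needed when the inputs are deterministic.

## Appendix: Proof of Lemmas

### A. Proof of Lemma 1

Let $\rho$ and $\rho'$ be the mass functions of $X\sim\mathrm{Bin}(g,\frac12)$ and of $\mathrm{Bin}(g+1,\frac12)$. Put $\rho_\pm(j)=\rho(j)\pm\rho(j-1)$. Then $\rho_+(j)=2\rho'(j)$ and $\rho_-(j)=2\rho'(j)(g+1-2j)/(g+1)$. Hence
$$J(X,X+1)=\sum_j\frac{\rho_-(j)^2}{\rho_+(j)}=\frac2{g+1}.\tag{8}$$

One fair coin of each load $1,2,\dots,G/2$ sums to a uniform variable on $\{0,\dots,G-1\}$. Let $u_r$ be the mass function of a sum of $r$ independent such variables. Then $W$ has mass function $\mu(y)=\sum_j\rho(j)u_3(y-Gj)$. From $u_3(y)=G^{-1}\sum_{l=0}^{G-1}u_2(y-l)$ we obtain
$$\mu(y)-\mu(y-1)=\frac1G\sum_j\rho_-(j)\,u_2(y-Gj).\tag{9}$$

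The function $u_2$ is triangular. If $u_2(y)=a/G^2$, then $a\in\{0,\dots,G\}$ and $u_2(y\pm l)\ge(a-l)/G^2$. Therefore both $u_3(y)$ and $u_3(y+G-1)$ are at least $a^2/(2G^3)=Gu_2(y)^2/2$. Using the first bound for $\mu(y)$ and the second for $\mu(y-1)$ gives
$$\mu(y)+\mu(y-1)\ge\frac G2\sum_j\rho_+(j)\,u_2(y-Gj)^2.\tag{10}$$

Apply Cauchy–Schwarz to (9) and use (10):
$$\frac{(\mu(y)-\mu(y-1))^2}{\mu(y)+\mu(y-1)}\le\frac2{G^3}\sum_{j:\,u_2(y-Gj)>0}\frac{\rho_-(j)^2}{\rho_+(j)}.$$
Each $j$ occurs for fewer than $2G$ values of $y$. Summing over $y$ and using (8) proves the lemma. ∎

### B. Proof of Lemma 2

*Regret of one event.* On $\mathcal C$ we have $\phi(\alpha_i)\in[2/5,8/15]$. Since $\Delta\le1/4$, equation (3) keeps all response probabilities in $[1/4,3/4]$, where the slope of $\phi$ is at least $3/16$.

The sum in (3) has the sign of $\omega_{ijk}$ and magnitude at least $2/3$. So in block $(j,k)$, for an uncertain customer, $d_ip_{i,t}-2/5$ has the sign of $\omega_{ijk}$ and magnitude at least $\frac34\cdot\frac3{16}\cdot\frac23\Delta=3\Delta/32$.

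For a feasible set $S$,
$$f_t(S)=\frac12\sum_{i\in S\cap\mathcal M}d_i+\frac25|S\cap\mathcal C|+\sum_{i\in S\text{ uncertain}}\Big(d_ip_{i,t}-\frac25\Big).$$
One set maximizes all three terms. It contains $\mathcal M$ and the uncertain customers with positive sign, and it fills the remaining places with neutral customers.

Say that the policy *errs* on $i$ if it selects $i$ when $\omega_{ijk}=-1$ or omits $i$ when $\omega_{ijk}=1$. Let $U_{jk}$ count the events of block $(j,k)$ with $\mathcal M\not\subseteq S_t$, and let $U=\sum_{j,k}U_{jk}$. Then
$$\mathrm{BayRegret}(T)\ge\frac{\mathbb EU}{2N^2}+\frac{3\Delta}{32}\,\mathbb E[\text{number of errors}].\tag{11}$$

Put $H=(m-1)K$. If $\mathbb EU>H\tau/s^2$, the first term is at least $T/(4N^4)$. This is at least $\frac14ns\sqrt{mKT}$, because $ns\le N^2$ and $T\ge N^{12}mK$. We may therefore assume $\mathbb EU\le H\tau/s^2$.

*Information in one event.* Suppose $i\in S_t$, and write $R_t=Y+d_iz_{i,t}$. Let $\mu$ and $\nu$ be the laws of $Y$ and $Y+d_i$. Then $R_t$ has law $Q_p=(1-p)\mu+p\nu$ with $p=p_{i,t}$. For $p,p'\in[1/4,3/4]$,
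$$\mathrm{KL}(Q_p\|Q_{p'})\le\chi^2(Q_p\|Q_{p'})\le4(p-p')^2J(Y,Y+d_i).\tag{12}$$
If $\mathcal M\subseteq S_t$, then $Y$ is $W$ plus an independent variable, so the last factor is at most $s^{-2}$. Otherwise it is at most 2.

Under individual feedback the divergence is at most $\frac{16}3(p-p')^2$. This is at most $4(p-p')^2s^{-2}$ when $s=1/2$, so the argument below covers that case too.

*Assouad's argument.* Fix $(i,j,k)$ and all signs other than $\omega_{ijk}$. Let $P_+$ and $P_-$ be the laws of the history up to the end of block $(j,k)$ under the two values of this sign. The inputs up to that time are the same under both laws.

During this period, the sign affects only $p_{i,t}$, and only in blocks $(j,l)$ with $l\le k$. It changes $p_{i,t}$ by at most $\Delta4^{l-k}/2$. The chain rule and (12) give
$$\mathrm{KL}(P_+\|P_-)\le\Delta^2\sum_{l\le k}16^{l-k}\Big(\frac\tau{s^2}+2\,\mathbb E_+U_{jl}\Big).$$
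Averaged over the other signs, $\mathbb E_+U_{jl}$ is at most $2\,\mathbb EU_{jl}$. Averaging also over $(j,k)$ bounds the divergence by
$$\frac{16}{15}\Delta^2\Big(\frac\tau{s^2}+\frac{4\,\mathbb EU}H\Big)\le\frac13.$$

By the inequalities of Pinsker and Jensen, the average total variation distance is below $1/2$. At each event of block $(j,k)$, the probability of an error on $i$ is at least $(1-\mathrm{TV}(P_+,P_-))/2$. The expected number of errors is thus at least $nH\tau/4$. By (11), the regret is at least $\frac3{512}nsH\sqrt\tau\ge c\,ns\sqrt{mKT}$. ∎

### C. Proof of Lemma 3

In this proof and the next, condition on $\Theta$ and all inputs, and put $\zeta_t=R_t-f_t(S_t)$. By Hoeffding's lemma, given the past and $S_t$,
$$\mathbb Ee^{\lambda\zeta_t}\le e^{\lambda^2\sigma^2/8}\quad\text{for all real }\lambda.\tag{13}$$

*Polynomial features.* Suppose a function is analytic and bounded by 1 in the Bernstein ellipse with parameter $\varrho>1$. Then it is within $2\varrho^{-q}/(\varrho-1)$ of a polynomial of degree $q$ on $[-1,1]$ [16, Theorem 8.2]. Since $|\phi(u)|\le1$ when $|\mathrm{Im}\,u|\le\pi/2$, this applies to $u\mapsto\phi(\hat mLu)$ with $\varrho=1+1/(\hat mL)$.

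So for some $q$ with $1\le q\le C\hat mL\log T$, every map $x\mapsto\phi(\alpha_i+x^\top\beta_i)$ is within $T^{-2}$ of a polynomial of degree $q$ on $[-1,1]^m$. Expand this polynomial in the $Q=(q+1)^m$ tensor Chebyshev polynomials, collected in a vector $\psi(x)\in[-1,1]^Q$. The polynomial is bounded by 2, so by orthogonality its coefficient vector has squared norm at most $4\cdot2^m\le4Q$.

Let $F=NQ$ and $\Psi_t(S)=\sigma^{-1}\big(\mathbb 1\{i\in S\}d_{i,t}\psi(x_{i,t})\big)_{i\in[N]}\in\mathbb R^F$. Stack the coefficients into $w$. Then $\|w\|^2\le4F$, $\|\Psi_t(S)\|^2\le Q$, and
$$|f_t(S)/\sigma-\langle\Psi_t(S),w\rangle|\le\sqrt N\,T^{-2}\le1/T.$$

*Ridge regression.* Write $\Psi_t=\Psi_t(S_t)$, and define
$$V_t=I+\sum_{u<t}\Psi_u\Psi_u^\top,\qquad\hat w_t=V_t^{-1}\sum_{u<t}\Psi_uR_u/\sigma.$$
Then $\log\det V_{T+1}\le2F\log T$. By (13) and the self-normalized inequality [17, Theorem 1], with probability at least $1-T^{-2}$, for all $t$,
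$$\Big\|\sum_{u<t}\Psi_u\zeta_u/\sigma\Big\|_{V_t^{-1}}^2\le\tfrac14\log\det V_t+\log T.$$
The regularizer contributes at most $\|w\|$ to $\|\hat w_t-w\|_{V_t}$. The approximation errors contribute at most their Euclidean norm, which is at most 1. So on this event $\|\hat w_t-w\|_{V_t}\le\gamma:=5\sqrt{F\log T}$.

Let $\mathcal K_t=\{S:\|\Psi_t(S)\|_{V_t^{-1}}\le1/(2\gamma)\}$, and let $c_t$ be $\sigma\langle\Psi_t,\hat w_t\rangle$ truncated to $[0,\bar D]$. This gives (b).

Each event with $S_t\notin\mathcal K_t$ multiplies $\det V_t$ by at least $1+1/(4\gamma^2)$. There are therefore at most $CF^2\log^2T$ such events, which gives (a). ∎

### D. Proof of Lemma 4

Let $\mathcal N$ be a $T^{-2}$-net of $[-L,L]^{N\hat m}$ in the maximum norm, with $\log|\mathcal N|\le CN\hat m\log T$. For $e\in\mathcal N$, let $h_{e,t}$ be the mean reward of $S_t$ under parameter $e$, and put $\delta_{e,t}=h_{e,t}-f_t(S_t)$. Define observable probability weights and a potential by
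$$w_t(e)\propto\exp\Big(-\sigma^{-2}\sum_{u<t}(h_{e,u}-R_u)^2\Big),\qquad\Phi_t=\sum_e\exp\Big(-\sigma^{-2}\sum_{u\le t}(\delta_{e,u}^2-2\delta_{e,u}\zeta_u)\Big).$$

By (13), the conditional mean of $\Phi_t/\Phi_{t-1}$ is at most
$$\sum_ew_t(e)\exp\Big(-\frac{\delta_{e,t}^2}{2\sigma^2}\Big)\le1-\frac1{5\sigma^2}\sum_ew_t(e)\min\{\delta_{e,t}^2,4\sigma^2\}.$$
The net point nearest to $\Theta$ has $|\delta_{e,t}|\le\bar D\hat mT^{-2}\le\sigma/T$, so $\mathbb E\log\Phi_T\ge-1$. Using $\Phi_0=|\mathcal N|$ and $\log x\le x-1$, we get
$$\mathbb E\sum_t\sum_ew_t(e)\min\{\delta_{e,t}^2,4\sigma^2\}\le5\sigma^2(1+\log|\mathcal N|).\tag{14}$$

Project each $h_{e,t}$ onto $[c_t-\sigma,c_t+\sigma]$, and let $\hat f_t\in[0,\bar D]$ be the $w_t$-average of the projections. When this interval contains $f_t(S_t)$, each projection has error at most $\min\{|\delta_{e,t}|,2\sigma\}$. Convexity and (14) then bound the total squared error on the event in (b). The complementary event adds at most $\bar D^2/T\le\sigma^2$.

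Every step remains valid with the larger number $\bar D$ in place of $\sigma$. ∎

### E. Proof of Lemma 5

By (6) and two applications of Cauchy–Schwarz, the conditional regret at event $t$ is at most
$$\sum_id_i\sqrt{\mathbb P_t(i\in S_t)\,\mathrm{Var}_t(p_{i,t})}\le\Big(\bar D\;\mathbb E_t\sum_{i\in S_t}d_i(p_{i,t}-\mathbb E_tp_{i,t})^2\Big)^{1/2}.$$
The conditional mean minimizes squared error. It therefore suffices to find $\mathcal F_t$-measurable predictions $\hat p_{i,t}$ whose errors $\delta_{i,t}=\hat p_{i,t}-p_{i,t}$ satisfy
$$\mathbb E\sum_t\sum_{i\in S_t}d_i\delta_{i,t}^2\le C\bar D\hat m\log T.\tag{15}$$

For labels and expert predictions in $[0,1]$, the exponentially weighted average has cumulative squared loss at most that of the best expert plus twice the logarithm of the number of experts [18, Section 3.3]. Run this forecaster separately for each customer, on the events where that customer is selected, with a $T^{-2}$-net of $[-L,L]^{\hat m}$ as experts. Its predictions lie in $[\eta,1-\eta]$. For any labels $y_{i,t}\in[0,1]$,
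$$\sum_{t:\,i\in S_t}\big[\delta_{i,t}^2-2\delta_{i,t}(y_{i,t}-p_{i,t})\big]\le C\hat m\log T.\tag{16}$$

Under individual feedback take $y_{i,t}=z_{i,t}$. Multiplying (16) by $d_i$, summing and taking expectations gives (15).

Under aggregate feedback take $y_{i,t}=z_{i,t}$ when $R_t$ determines the pattern. Otherwise take $y_{i,t}=\mathbb E_{\hat p_t}[z_i\mid A_{S_t}]$. Drop the index $t$ and write $A=A_S$. Given $\Theta$, the inputs, the past and $S$, the bias of the label is
$$\mathbb E[y_i-p_i]=\mathbb P_p(A)\big(\mathbb E_{\hat p}[z_i\mid A]-\mathbb E_p[z_i\mid A]\big),$$
and it is zero if $A$ is empty. On $[\eta,1-\eta]^N$,
$$\Big|\frac{\partial}{\partial p_j}\mathbb E_p[z_i\mid A]\Big|=\frac{|\mathrm{Cov}_p(z_i,z_j\mid A)|}{p_j(1-p_j)}\le\frac1{2\eta}.$$
By (7), the bias has magnitude at most $(4\bar D)^{-1}\sum_{j\in S}d_j|\delta_j|$. Hence
$$2\sum_{i\in S}d_i\delta_i\,\mathbb E[y_i-p_i]\le\frac1{2\bar D}\Big(\sum_{i\in S}d_i|\delta_i|\Big)^2\le\frac12\sum_{i\in S}d_i\delta_i^2.$$
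So (15) again follows from (16), with twice the constant. ∎

### F. Proof of Lemma 6

Sums and products over $i$ run over $i\le n_0$, and $n_0\ge N/3$ for large $N$. Put $V=\sum_ia_i^2$. With probability tending to one, $NM^2/20\le V\le NM^2$.

Let $\mu$ be the law of $MW=\sum_ia_i\xi_i$. Let $\nu$ be the law of $\mathrm{Bin}(V,\frac12)$ shifted by the integer $(\sum_ia_i-V)/2$. Both laws are symmetric about the same center. By Parseval's identity,
$$\|\mu-\nu\|_2^2=\int_{-1/2}^{1/2}(\varphi_1-\varphi_2)^2\,du,\qquad\varphi_1(u)=\prod_i\cos(\pi a_iu),\quad\varphi_2(u)=\cos^V(\pi u).$$

*Low frequencies.* For $|x|\le\pi/3$ we have $0\le-\log\cos x-x^2/2\le x^4$. Also $V\le\sum_ia_i^4\le M^2V$. So for $|u|\le1/(3M)$,
$$|\varphi_1(u)-\varphi_2(u)|\le\pi^4M^2Vu^4e^{-\pi^2Vu^2/2}.$$
This range contributes at most $C(M^2/V)^2V^{-1/2}\le CN^{-2}V^{-1/2}$ to the integral.

*High frequencies.* Since $\varphi_2^2\le e^{-\pi^2Vu^2}$, its integral over $|u|>1/(3M)$ is at most $Ce^{-cN}V^{-1/2}$. For $\varphi_1$, the Dirichlet kernel formula gives
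$$\mathbb E\cos^2(\pi a_iu)=\frac12+\frac1{4M}\Big(\frac{\sin((2M+1)\pi u)}{\sin\pi u}-1\Big)\le\frac12+\frac1{8M|u|}.$$
Splitting the range at $|u|=N/M$ yields
$$M\,\mathbb E\int_{1/(3M)<|u|\le1/2}\varphi_1^2\,du\le2N(7/8)^{n_0}+2^{1+B-n_0}.$$
The right side is exponentially small, because $n_0-B\ge\epsilon N/2-1$. By Markov's inequality, the integral is at most $N^{-3}/M$ with probability tending to one. Altogether,
$$\|\mu-\nu\|_2^2\le CN^{-2}V^{-1/2}.\tag{17}$$

*Shifts.* Consider the integers within $\sqrt{V\log N/2}$ of the center. By Hoeffding's inequality, each of $\mu$ and $\nu$ gives mass at most $2/N$ to their complement. The half-width is $o(V^{2/3})$, so the local de Moivre–Laplace theorem gives $\nu(y)\ge c/(N\sqrt V)$ on these integers. With (17), this shows $J(\mu,\nu)\le C/N$.

The Hellinger metric $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ satisfies $h^2\le J\le2h^2$. By (8), a unit shift moves $\nu$ by at most $\sqrt{2/V}$ in this metric. Therefore a shift by $a\le M$ moves $\mu$ by at most
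$$2h(\mu,\nu)+M\sqrt{2/V}\le C/\sqrt N.$$
This proves the lemma. ∎

### G. Proof of Lemma 7

For $v\in\{-1,0,1\}^N$, define
$$w_p(v)=\prod_{i:\,v_i=1}p_i\prod_{i:\,v_i=-1}(1-p_i).$$
These weights sum to $2^N$. Suppose that distinct patterns $z,z'$ have the same total. Then $v=z-z'$ satisfies $\langle v,a\rangle=0$, and $v$ determines $z$ on its support. So for every $S$,
$$\mathbb P_p(A_S)\le\sum_{v\ne0}w_p(v)\,\mathbb 1\{\langle v,a\rangle=0\}.$$

Any $r$ linearly independent equations $\langle v,a\rangle=0$ determine $r$ of the $a_i$ from the others. They therefore hold together with probability at most $M^{-r}$. At most $2^{0.7N}$ vectors $v$ have support of size at most $N/8$. With probability tending to one, no nonzero vector of this kind is orthogonal to $a$.

Let $Z(p)$ be the sum restricted to the remaining vectors. Each of them has $w_p(v)\le e^{-\eta N/8}$. For an integer $k\ge1$,
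$$\mathbb EZ(p)^k\le\sum_{v_1,\dots,v_k}M^{-\mathrm{rank}(v_1,\dots,v_k)}\prod_{j=1}^kw_p(v_j).$$

A subspace of dimension at most $k$ contains at most $3^k$ vectors of $\{-1,0,1\}^N$, since its elements are determined by at most $k$ coordinates. This is Odlyzko's observation [19]. Sum over $v_k,v_{k-1},\dots,v_1$ in turn, according to whether the vector raises the rank of its predecessors. This gives
$$\mathbb EZ(p)^k\le\big(2^{N-B}+3^ke^{-\eta N/8}\big)^k.$$
Take $\lambda=\min\{\epsilon\log2,\eta/8\}$ and $k=\lceil1/\lambda\rceil$, which does not depend on $N$. Then $\mathbb EZ(p)^k\le4^{k^2}e^{-N}$.

Finally, $Z(p)$ is affine in each $p_i$, so its maximum over $[\eta,1-\eta]^N$ is attained at one of the $2^N$ vertices. By Markov's inequality and a union bound, this maximum exceeds $N^{-4}$ with probability at most $2^NN^{4k}4^{k^2}e^{-N}$, which tends to zero. ∎
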